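# On the worst-case risk of Gaussian denoising by the nonparametric maximum likelihood estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical Bayes denoiser based on the Nonparametric Maximum Likelihood Estimator (NPMLE) is nearly as accurate as the Oracle Bayes estimator when the $n$ unknown means in $\mathbb R^d$ occupy a small volume. We ask how much harm it can do when nothing is assumed. Leaving the data unchanged has risk $d$ per observation. We prove that the NPMLE denoiser has risk at most $d+C\sqrt d$ for every $n$, every $d$ and every configuration of means, and that it always lies close to the segment joining the data to the Oracle Bayes estimator. Its worst-case excess over $d$ is positive for all $n\ge2$. The excess is smaller than every power of $1/d$ when $n\le d^{(1/4-\varepsilon)d}$, but it is at least $c\log d$ when $n\ge d^{6d}$.

## 1. Introduction

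This paper concerns the risk of nonparametric empirical Bayes denoising when the vectors being denoised are arbitrary.

We observe $X_i=\theta_i+Z_i$, $i=1,\dots,n$, where the $\theta_i\in\mathbb R^d$ are unknown and the $Z_i$ are independent $N(0,I_d)$ vectors. For a probability measure $G$, let $f_G$ be the density of $G*N(0,I_d)$. An NPMLE (Kiefer and Wolfowitz, 1956) is a measurably chosen maximizer $\hat G$ of $\sum_i\log f_G(X_i)$ over all $G$. With $\bar G_n$ the empirical measure of the $\theta_i$, put
$$\hat\theta_i:=X_i+\nabla\log f_{\hat G}(X_i),\qquad \hat\theta_i^*:=X_i+\nabla\log f_{\bar G_n}(X_i).$$
The second rule is the Oracle Bayes estimator. The first is its empirical version, proposed for $d=1$ by Jiang and Zhang (2009).

Saha and Guntuboyina (2020) analyzed $\hat\theta$ in $d$ dimensions. If the means lie in a compact set $S$ with unit neighbourhood $S^1$, they bound the mean squared distance between $\hat\theta_i$ and $\hat\theta_i^*$ by $C_d\mathrm{Vol}(S^1)(\log n)^{O(d)}/n$. The estimator therefore exploits clusters and curves without being told of them. But a user does not know that such structure is present, and the bound says nothing when the volume or the dimension is large. The naive estimator $X_i$ has risk $d$ and is minimax. The appeal of the estimator of James and Stein (1961) is that it never does worse. It is natural to ask how nearly the NPMLE shares this property, that is, to study
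$$H(n,d):=\sup_{\theta_1,\dots,\theta_n}R_n(\theta)-d,\qquad R_n(\theta):=\frac1n\sum_{i=1}^n\mathbb E\|\hat\theta_i-\theta_i\|^2 .$$
We prove that $0<H(n,d)\le C\sqrt d$ for all $n\ge 2$ and $d\geq1$. As $d\to\infty$, we prove that $H(n,d)\to0$ if $n\le d^{(1/4-\varepsilon)d}$ and that $H(n,d)\to\infty$ if $n\ge d^{6d}$.

We know of no earlier study of $H(n,d)$. Subsequent work has extended and sharpened the rates of Saha and Guntuboyina, in fixed dimension and under support or tail conditions (Soloff, Guntuboyina and Sen, 2025; Chen and Wu, 2026; Wang and Li, 2026). Han, Martínez León and Qian (2026) need no condition on the prior, but their result concerns Hellinger error on a given interval of the line. The minimaxity results of Jiang and Zhang (2009) and Ritov (2023) are large-$n$ statements for $d=1$. Ignatiadis and Kankanala (2026) show that $\hat\theta$ is inadmissible for $d=1$, and Koenker and Gu (2026) modify it to limit its pointwise risk. Zhang, Cui, Sen and Toh (2022) observe numerically that the denoiser deteriorates as $d$ grows.

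The usual route to a denoising bound first shows that $f_{\hat G}$ is close to $f_{\bar G_n}$. This is false in our setting, because the NPMLE may give many observations an atom of their own. We separate these atoms from the rest of the fit. The rest is then correct only up to a constant factor, and we show that this is enough.

Sections 2 and 3 state the upper and lower bounds. Section 4 explains the arguments and states the main lemmas. The theorems are proved in Appendices A and B, and the lemmas in Appendices C and D.

## 2. Upper Bounds on the Risk

Let $M_n(\theta):=n^{-1}\sum_i\mathbb E\|\hat\theta_i-X_i\|^2$ be the mean squared distance by which the estimator moves the data.

**Theorem 2.1.** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that, for all $n$, $d$ and $\theta_1,\dots,\theta_n$,*
$$R_n(\theta)\le d-(1-\varepsilon)M_n(\theta)+C_\varepsilon\sqrt d .$$
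*In particular, $H(n,d)\le C\sqrt d$ for a universal constant $C$.*

So the ratio of the maximum risk to the minimax risk tends to one as $d\to\infty$, uniformly in $n$. Moreover, once $M_n$ exceeds a multiple of $\sqrt d$, the estimator is guaranteed to improve on the data. The coefficient of $M_n$ cannot exceed one: if all means are equal and $n\to\infty$, the bound of Saha and Guntuboyina gives $R_n\to0$ and $M_n\to d$.

The next result describes what the estimator does when it is not consistent.

**Theorem 2.2.** *In the setting of Theorem 2.1,*
$$\frac1n\sum_{i=1}^n\mathbb E\min_{0\le\lambda\le1+\varepsilon}\big\|\hat\theta_i-X_i-\lambda(\hat\theta_i^*-X_i)\big\|^2\le C_\varepsilon\sqrt d .$$

Up to an error of order $d^{1/4}$, against noise of size $d^{1/2}$, the NPMLE moves observations in the direction that the oracle would choose, although it may stop short.

For a wide range of sample sizes, including $n=e^{Kd}$ for every fixed $K$, the harm is far smaller.

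**Theorem 2.3.** *For all $\varepsilon,r>0$ there is a constant $C_{\varepsilon,r}$ such that $H(n,d)\le C_{\varepsilon,r}\,d^{-r}$ whenever $n\le d^{(1/4-\varepsilon)d}$.*

## 3. Lower Bounds on the Risk

The bound in Theorem 2.3 cannot be replaced by zero.

**Proposition 3.1.** *$H(n,d)>0$ for all $n\ge2$ and $d\ge1$.*

One might still expect $H(n,d)$ to vanish uniformly in $n$. In fact it is not even bounded.

**Theorem 3.2.** *There are universal constants $c>0$ and $d_0$ such that $H(n,d)\ge c\log d$ whenever $d\ge d_0$ and $n\ge d^{6d}$.*

Theorems 2.3 and 3.2 locate the onset of harm at $\log n\asymp d\log d$. The constants $1/4$ and $6$ are not optimized. We do not determine the exact order of $\sup_nH(n,d)$, which lies between $\log d$ and $\sqrt d$.

## 4. Proof Ideas

Let $k(x):=e^{-\|x\|^2/2}$ and let $m$ be $(2\pi)^{-d/2}$ times Lebesgue measure. Integrals written without a differential are taken against $m$. A finite measure $\nu$ has total mass $|\nu|$, and $K_\nu(x):=\int k(x-a)\,d\nu(a)$. Put
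$$F:=\sum_ik(\cdot-\theta_i),\quad A:=1+F,\quad s^*:=\nabla\log F,\quad \hat\nu:=n\hat G,\quad q_i:=1/K_{\hat\nu}(X_i).$$
Thus $F$ is the sum of the $m$-densities of the $X_i$. The fitted posterior is $d\nu_i(a):=q_ik(X_i-a)\,d\hat\nu(a)$, and we write
$$s_i:=\hat\theta_i-X_i=\int(a-X_i)\,d\nu_i,\qquad S_i:=\int\|a-X_i\|^2d\nu_i,\qquad s_i^*:=s^*(X_i).$$

We abbreviate $n^{-1}\mathbb E\sum_iy_i$ to $\langle y_i\rangle$ and denote open balls by $\mathcal B(x,r)$. A quantity is *negligible*, written $\mathrm{neg}$, if it is $O(e^{-cd})$. Constants may depend on fixed parameters such as $\varepsilon$, but not on $n$, $d$ or $\theta$ unless stated.

### 4.1 Proof overview of Theorems 2.1–2.3

We start from the optimality conditions of Lindsay (1983).

**Lemma 4.1.** *Let $D(a):=\sum_iq_ik(X_i-a)$.*

1. *$D\le1$, with equality on the support of $\hat\nu$. Hence $1/n\le q_i\le1$, $\sum_i\nu_i=\hat\nu$, and $\sum_iq_iK_\nu(X_i)\le|\nu|$ for every $\nu$.*
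2. *For $a$ in the support of $\hat\nu$, the vector $X_i-a$ is centered and $1$-subgaussian under the probability weights $q_ik(X_i-a)$. Hence $\sum_iS_i\le nd$ and $\sum_i\int e^{\|a-X_i\|^2/4}d\nu_i\le n2^{d/2}$.*
3. *Almost surely, $\hat\theta_i$ is a fixed function of $X_i$ and the unordered sample.*

The second-moment part of (2) is the stability criterion of Rose, Gurewitz and Fox (1990). It gives $M_n\le d$ and $R_n\le4d$, so we may assume that $d$ is large. Each of $\|Z_i\|^2$, $\|s_i^*\|^2$, $\|s_i\|^2$ and $S_i$ satisfies $\langle e^{y_i/4}\rangle\le2^{d/2}$, by Jensen's inequality. The event that one of them exceeds $4d$ can therefore be discarded from moments at negligible cost.

To isolate the atoms that serve a single observation, we truncate the kernel:
$$\eta:=e^{-d/100},\qquad\kappa(x,a):=\min\{k(x-a),\eta A(x)\}.$$
The truncation acts only where $A(x)<1/\eta$ and $\|x-a\|<r_0:=\sqrt{d/50}$. Since $m(\mathcal B(0,r))\le(er^2/d)^{d/2}$,
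$$m(\mathcal B(0,2r_0))\le e^{-3d/4}.\tag{4.1}$$
The truncated kernel obeys laws of large numbers with no dependence on $n$.

**Lemma 4.2.** *Let the $X_i$ be independent, with $m$-densities whose sum is at most $F$. Let $\psi(x,a)$ be locally Lipschitz in $a$, with $|\psi|+\|\nabla_a\psi\|\le C(1+\|x-a\|)$, and put $\psi_a(x):=\psi(x,a)\kappa(x,a)/A(x)$. For every $a_0$,*
$$\mathbb E\sup_{a\in\mathcal B(a_0,4\sqrt d)}\Big|\sum_i\big(\psi_a(X_i)-\mathbb E\psi_a(X_i)\big)\Big|=\mathrm{neg}.$$
*The same holds for $\sum_i\epsilon_i\psi_a(X_i)$, where the $\epsilon_i$ are independent random signs.*

Let $\mathcal V$ be the set of measures $\sum_{j=1}^n\varrho_j$, where $\varrho_j$ is a subprobability on $\mathcal B(\theta_j,4\sqrt d)$. Put
$$Y_\nu(x):=\frac1{A(x)}\int(1,a-x)\,\kappa(x,a)\,d\nu(a),\qquad\bar Y_\nu:=\frac{(K_\nu,\nabla K_\nu)}A.$$

**Lemma 4.3.** *Let $\varphi(x,y)$ be bounded and $L$-Lipschitz in $y\in[0,\infty)\times\mathbb R^d$. For every data-dependent $\nu\in\mathcal V$,*
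$$\Big|\big\langle\varphi(X_i,Y_\nu(X_i))\big\rangle-\frac1n\mathbb E\int\varphi(x,\bar Y_\nu(x))F(x)\Big|\le L\cdot\mathrm{neg}.$$

The analytic step bounds a relative Fisher information by $\sqrt d$, rather than $d$, for mixtures that are merely comparable. It rests on the relative form of de Bruijn's identity (see Verdú, 2010).

**Lemma 4.4.** *Fix $b\in(0,1]$ and let $B=b+K_\varrho$ with $|\varrho|\le2n$.*

1. *$\int A\|\nabla\log(B/A)\|^2\le C\sqrt d\,\big(n+\int F\log^2(B/A)\big)$.*
2. *Fix $p>0$, let $\delta=d^{-p}$ and $\tau\in[\delta^4,\delta]$, and suppose $B\ge\delta F$. For large $d$,*
$$\int_{F>\tau B}F\|\nabla\log(B/F)\|^2\le C\sqrt d\,\log^2d\int_{F>\tau B}F+n\delta.$$

Finally, because the means are fixed, the other observations carry information about which mean produced $X_i$. Han and Niles-Weed (2024) and Liang and Han (2025) control this effect under conditions on the means. We need a version without such conditions. We prove it by the random-order entropy argument of Radhakrishnan (1997), in the weighted form used by Anari and Rezaei (2018).

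**Lemma 4.5.** *Fix $p>0$. Let $T_i=T(X_i,\{X_1,\dots,X_n\})$ satisfy $\|T_i\|\le1$, with $T_i=0$ when $F(X_i)<d^{-p}$. Then $\langle T_i\cdot(\theta_i-\hat\theta_i^*)\rangle=\mathrm{neg}$.*

For Theorem 2.3 we also use isoperimetry. The region where the estimator moves points has volume at most about $n$. This forces a gain of order $dn^{-2/d}$ there, which outweighs the error of order $\sqrt d\log^2d$.

### 4.2 Proof overview of Theorem 3.2

We draw the means from a large cube, with a density that has a ripple of frequency about $\sqrt{\log d}$ in each coordinate. After noise is added, the ripple is visible only through one statistic $g(X)$. This statistic is approximately Gaussian with unit variance, yet $\|\nabla g\|^2\approx\log d$. The NPMLE spends most of its mass on atoms near single observations, and the remainder at the crests of the ripple. The latter atoms make it move some observations too far along $\nabla g$. We identify the fit by constructing nearly matching primal and dual solutions from a one-dimensional problem.

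## Appendix A. Proofs of Results in Section 2

### A.1 Decomposition of the estimator

Let $\nu\in\mathcal V$ be the sum of the restrictions of the $\nu_j$ to $\mathcal B(\theta_j,4\sqrt d)$, and put $\zeta_i:=q_iK_{\hat\nu-\nu}(X_i)$. By Lemma 4.1, $\langle\zeta_i\rangle\le\mathbb E|\hat\nu-\nu|/n=\mathrm{neg}$.

Call $i$ *crowded* if $A(X_i)<1/\eta$ and some $j\ne i$ has $A(X_j)<1/\eta$ and $\|X_i-X_j\|<2r_0$. Given $X_i$, this has probability at most $\eta^{-1}m(\mathcal B(0,2r_0))$, which is negligible. Define
$$\Phi_i:=\int\kappa(X_i,a)\,d\nu,\qquad V_i:=\int(a-X_i)\kappa(X_i,a)\,d\nu .$$
Put $\kappa_i'(a):=k(X_i-a)-\kappa(X_i,a)$ for uncrowded $i$ and $\kappa_i':=0$ for crowded $i$, and define
$$N_i:=\int\kappa_i'\,d\nu,\qquad e_i:=q_i\int(a-X_i)\kappa_i'\,d\nu .$$
For uncrowded $i$ we have $q_i(\Phi_i+N_i)=1-\zeta_i$.

At each $a$, at most one $\kappa_i'(a)$ is nonzero. Also $\|x\|^2k(x)\le1$. By Cauchy–Schwarz, a part of $\nu_i$ of mass $w$ contributes to $s_i$ a vector of squared norm at most $wS_i$, and $\|e_i\|^2\le\int\|a-X_i\|^2\kappa_i'\,d\nu$. Therefore
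$$\langle N_i\rangle\le1,\qquad\langle\|e_i\|^2\rangle\le1,\qquad\langle\|s_i-q_iV_i-e_i\|^2\rangle\le4d\langle\zeta_i\rangle+\mathrm{neg}.\tag{A.1}$$

Now fix $b\in(0,1/4]$ and $p\ge2$. Let $\delta=d^{-p}$ and $\tau\in[\delta^4,\delta]$. Define the functions
$$B:=b+\delta F+K_\nu,\qquad u:=\nabla\log B,\qquad v:=\nabla\log A,\qquad\gamma:=A/F,$$
so that $s^*=\gamma v$. Write $v_i,\gamma_i$ for their values at $X_i$, and put
$$B_i:=b+\delta F(X_i)+\Phi_i,\qquad u_i:=\frac{\delta\nabla F(X_i)+V_i}{B_i},\qquad c_i:=q_iB_i .$$
Call $i$ *good* if it is uncrowded, $\zeta_i\le1/2$, $\delta q_iF(X_i)\le b$, and $S_i,\|s_i^*\|^2\le4d$. Since $\sum_iq_iF(X_i)\le n$, the expected fraction of bad indices is at most $C\delta$. Good indices satisfy
$$c_i\le1+2b,\qquad1/c_i\le2(1+N_i/b),\qquad\|c_iu_i\|\le4\sqrt d.\tag{A.2}$$
Let $\chi$ be $0$ on $[0,\tau]$, $1$ on $[2\tau,\infty)$, and linear in between. Put
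$$\chi_i:=\chi(F(X_i)/B_i)\,1\{i\text{ good}\},\qquad t_i:=\chi_ic_iu_i .$$

Lemma 4.3 lets us pass between averages involving $(\Phi_i,B_i,u_i)$ and integrals involving $(K_\nu,B,u)$. We call this *transfer*. We apply it only to products of the following factors:

- $K_\nu/B$, $\log_+(A/B)$, $\chi(F/B)$, $1-\chi(F/B)$ and $\gamma\chi(F/B)$;
- $\|s^*\|$, $\|u-v\|^2\wedge d$ and $\|u-s^*\|^2\wedge d$, each restricted to $\{\|s^*\|\le2\sqrt d\}$.

These have bounds and Lipschitz constants polynomial in $d$. Indeed, $B/A\ge\delta$, the factor $\chi(F/B)$ vanishes if $F<b\tau$, and the last two factors are constant where $\|u\|>3\sqrt d$. So transfer has negligible cost.

Since $\int F(1-\chi(F/B))K_\nu/B\le2\tau n$, transfer and (A.2) give
$$\langle(1-\chi_i)q_i\Phi_i\rangle\le C\delta.\tag{A.3}$$
Now $q_iV_i-t_i=(1-\chi_i)q_iV_i-\chi_i\delta q_iF(X_i)s_i^*$ and $\|q_iV_i\|^2\le q_i\Phi_iS_i$. With (A.1), this yields
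$$\langle\|s_i-t_i-e_i\|^2\rangle\le Cd\delta.\tag{A.4}$$
Apply Lemma 4.5 to $T_i=s_i1\{\|s_i\|\le2\sqrt d,\ F(X_i)\ge b\tau\}/(2\sqrt d)$. As $t_i=0$ when $F(X_i)<b\tau$, we get
$$\langle s_i\cdot(Z_i+s_i^*)\rangle\le4\sqrt d\,\langle\|s_i-t_i\|\rangle+\mathrm{neg}.$$
Use this in $R_n-d=\langle\|s_i\|^2+2s_i\cdot Z_i\rangle$, and replace $s_i$ by $t_i$ using (A.4). For $0\le\varepsilon\le1$ we obtain
$$R_n-d+(1-\varepsilon)M_n\le\big\langle(2-\varepsilon)\|t_i\|^2-2t_i\cdot s_i^*\big\rangle+C\sqrt d\,\langle\|e_i\|\rangle+Cd\sqrt\delta.\tag{A.5}$$

### A.2 Proofs of Theorems 2.1 and 2.2

Take $b=\varepsilon/8$ and $\delta=\tau=d^{-2}$. We first show that
$$\mathbb E\int F\log^2(B/A)\le Cn.\tag{A.6}$$
The part where $B\ge A$ is at most $\int FB/A\le3n$. For the other part, good indices satisfy
$$\log_+^2\frac{A(X_i)}{B_i}=\log_+^2\frac{q_iA(X_i)}{c_i}\le C\Big(q_iA(X_i)+\frac1{c_i}\Big).$$
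The average of the right side over good indices is bounded, by Lemma 4.1, (A.1) and (A.2). Bad indices contribute at most $C\delta\log^2(1/\delta)$. Transfer proves (A.6).

Lemma 4.4(1) now gives $\mathbb E\int F\gamma\|u-v\|^2\le Cn\sqrt d$. By transfer,
$$\big\langle\chi_i\gamma_i(\|u_i-v_i\|^2\wedge d)\big\rangle\le C\sqrt d.\tag{A.7}$$
Since $\gamma_i\ge1$ and $(2-\varepsilon)\chi_ic_i\le2-\varepsilon/2$,
$$(2-\varepsilon)\|t_i\|^2-2t_i\cdot s_i^*\le\chi_ic_i\gamma_i\Big(2u_i\cdot(u_i-v_i)-\frac\varepsilon2\|u_i\|^2\Big)\le\frac2\varepsilon\chi_ic_i\gamma_i\|u_i-v_i\|^2 .$$
By (A.2), the left side is also at most $C\chi_id$. Theorem 2.1 follows from (A.5), (A.7) and (A.1).

For Theorem 2.2, take $\lambda_i:=\chi_ic_i/\gamma_i\in[0,1+\varepsilon]$. Then
$$\|t_i-\lambda_is_i^*\|^2=\|\chi_ic_i(u_i-v_i)\|^2\le C\chi_i(\|u_i-v_i\|^2\wedge d).$$
Its average is at most $C\sqrt d$ by (A.7), while $\langle\|s_i-t_i\|^2\rangle\le C$ by (A.1) and (A.4). ∎

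### A.3 Proof of Theorem 2.3

Take $b=1/4$ and $p=2r+2$. Let $P(\tau):=n^{-1}\mathbb E\int_{F>\tau B}F\le1$. Some $\tau=4^{-j}\delta$ with $0\le j\le\lceil\log_2(1/\delta)\rceil$ satisfies
$$P(\tau)\le2P(4\tau)+\delta,$$
since otherwise repeated doubling would give a value above one. Fix this $\tau$, and write $P=P(\tau)$ and $\Lambda=dn^{-2/d}$.

*The atoms near single observations.* Transfer gives $\langle\chi_i\rangle\le P+\mathrm{neg}$. By (A.3), $\langle q_i\Phi_i\rangle\le P+C\delta$, and hence
$$1-\langle q_iN_i\rangle\le P+C\delta.\tag{A.8}$$
Because $q_iN_i\le N_i\wedge1$ and $\langle N_i\rangle\le1$, this gives $\langle(N_i-1)_+\rangle\le P+C\delta$. So (A.2) implies
$$\langle\chi_i/c_i\rangle\le C(P+\delta).\tag{A.9}$$

Fix $a$ in the support of $\nu$ and put $\pi(a):=\sum_iq_i\kappa_i'(a)$, a sum with at most one nonzero term. By Lemma 4.1(2), the vector $q_i\kappa_i'(a)(X_i-a)$ is cancelled by the remaining weights, whose total is $1-\pi(a)$. Project on its direction and truncate at $\sqrt{2\log(1/\delta)}$. Subgaussianity then bounds its norm by $\sqrt{2\log(1/\delta)}\,(1-\pi(a))+\delta$. Integrating against $\nu$ and using (A.8),
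$$\langle\|e_i\|\rangle\le C\sqrt{\log d}\,(P+\delta).$$

*The error.* Since $c_i\le3/2$ for good $i$,
$$\|t_i\|^2-2t_i\cdot s_i^*+\tfrac14\chi_ic_i\|s_i^*\|^2\le C\chi_i(\|u_i-s_i^*\|^2\wedge d).$$
Use (A.5) with $\varepsilon=1$, then transfer and Lemma 4.4(2). This gives
$$R_n-d\le-\tfrac14\langle\chi_ic_i\|s_i^*\|^2\rangle+CP\sqrt d\log^2d+Cd\sqrt\delta.\tag{A.10}$$

*The gain.* The Euclidean isoperimetric inequality, applied to level sets, gives
$$\int\|\nabla f\|\ge c\sqrt d\;m\{f>0\}^{-1/d}\int f$$
for Lipschitz $f\ge0$ of compact support. Take $f=(F-2\tau B)_+$. Then $m\{f>0\}\le2n/\tau$ and $\mathbb E\int f\ge nP(4\tau)/2$. Also $\int\|\nabla B\|\le2n\sqrt d$. By transfer and the choice of $\tau$,
$$\langle\chi_i\|s_i^*\|\rangle\ge\frac1n\mathbb E\int_{F>2\tau B}\|\nabla F\|-C\sqrt d\,\delta\ge c\sqrt\Lambda\,P-C\sqrt d\,\delta.$$
Now use $c_i\|s_i^*\|^2\ge2z\|s_i^*\|-z^2/c_i$, with $z$ a small multiple of $\sqrt\Lambda$. By (A.9), $\langle\chi_ic_i\|s_i^*\|^2\rangle\ge c\Lambda P-Cd\delta$. Thus (A.10) becomes
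$$R_n-d\le P\,(C\sqrt d\log^2d-c\Lambda)+Cd^{-r}.$$
The hypothesis on $n$ says that $\Lambda\ge d^{1/2+2\varepsilon}$, so the first term is nonpositive for large $d$. ∎

## Appendix B. Proofs of Results in Section 3

Both proofs bound $H(n,d)$ below by the average of $R_n-d$ over a prior on $\theta$.

### B.1 Proof of Proposition 3.1

Here $n$ and $d$ are fixed, and constants may depend on them. Draw the $\theta_i$ independently from $N(0,(v-1)I_d)$ and let $v\to\infty$. Then $\mathbb E(Z_i\mid X)=X_i/v$. The centering in Lemma 4.1(2) gives $\sum_is_i\cdot X_i=-\sum_iS_i$. The average excess risk is therefore
$$\langle\|s_i\|^2\rangle-\frac2v\langle S_i\rangle .$$

Each support point $a$ of $\hat\nu$ gives weight at least $1/n$ to some $X_i$, and so lies within $\sqrt{2\log n}$ of it. If all pairwise distances exceed $\log v$, centering forces $\|a-X_i\|$, and then $\sum_iS_i$, to be smaller than every power of $1/v$. Otherwise $\sum_iS_i\le nd$. Hence $\langle S_i\rangle=O(v^{-d/2}\log^dv)$.

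With probability at least $cv^{-d/2}$, we have $1\le\|X_1-X_2\|\le2$ and all other pairwise distances exceed $\log v$. On this event, integrate the identity
$$\sum_iq_ik(X_i-a)\,(a-X_i)\cdot(a-X_1)=0$$
over the support points within $\sqrt{2\log n}$ of $X_1$ or $X_2$. The result is $S_1+S_2+s_2\cdot(X_2-X_1)=o(1)$. These support points have mass $2+o(1)$, and each gives weight at least $c$ to both observations. So $S_1+S_2\ge c$, which forces $\|s_2\|\ge c$. Thus $\langle\|s_i\|^2\rangle\ge cv^{-d/2}$, and the excess is positive for large $v$. ∎

### B.2 A one-dimensional problem

The letter $b$ has a new meaning in the rest of this appendix. Under $\mathbb E_\beta$ let $g\sim N(\beta,1)$, and put $L_\beta(g):=e^{\beta g-\beta^2/2}$.

**Lemma B.1.** *There are constants $b>2\alpha>0$ and $\mu,\mu_0,\mu_1,q_0\in(0,1)$ with the following properties. Define*
$$\Phi:=\mu_0+\mu_1L_b,\quad w:=(1/q_0-\Phi)_+,\quad Q:=\frac1{w+\Phi},\quad\sigma:=Q\Phi',\quad\mathcal D_f(\beta):=\mu\,\mathbb E_\beta[fQL_\alpha],$$
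*and write $\mathcal D=\mathcal D_1$. Then:*

1. *$\mu_0=\mu\mathbb E_\alpha w$, $\ \mathcal D(0)=1-q_0$, and $\mu_0+\mu_1=\mu$;*
2. *$\mathcal D(\beta)<\mathcal D(b)=1$ for $\beta<b$;*
3. *$L_b>1$ wherever $Q<q_0$;*
4. *$\mathbb E_\alpha[\sigma^2-2\alpha\sigma]>0$.*

*Proof.* Let $\Psi(t):=\int_0^\infty e^{-ty-y^2/2}dy$. Take $b$ large, and set
$$\alpha:=\frac{b\Psi(b+1)}{\Psi(-1)+\Psi(b+1)},\qquad g_0:=b+\alpha+1 .$$
As $b\to\infty$, $\alpha\to1/\Psi(-1)>0$. For $\rho\in[1/2,1]$ let $h_\rho(y):=\max\{1,1-\rho+\rho e^{by}\}$. With $Y\sim N(-1,1)$, put
$$z:=\frac{e^{-\alpha b}}{\mathbb E[1/h_\rho(Y)]}\le2e^{-\alpha b},\qquad q_0:=1-z\,\mathbb E_\alpha\frac1{h_\rho(g-g_0)},\qquad\mu:=\frac z{q_0}.$$
Define $\mu_0,\mu_1$ by $q_0\Phi=1-\rho+\rho e^{b(g-g_0)}$. Then $Q=q_0/h_\rho(g-g_0)$, which gives (3). Since $\mathcal D(\beta)=\mu e^{\alpha\beta}\mathbb E_{\alpha+\beta}Q$, we have $\mathcal D(b)=1$ and $\mathcal D(0)=1-q_0$.

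The condition $\mu_0=\mu\mathbb E_\alpha w$ reads
$$1-\rho=\mu\rho\,\mathbb E_\alpha\big(1-e^{b(g-g_0)}\big)_+ .$$
The left side is the larger at $\rho=1/2$ and the smaller at $\rho=1$. We fix a solution, which satisfies $0<1-\rho\le4e^{-\alpha b}$. Then
$$\mu=\mu\mathbb E_\alpha[Q(w+\Phi)]=q_0\mu_0+\mu_0\mathcal D(0)+\mu_1\mathcal D(b)=\mu_0+\mu_1,$$
which completes (1).

The derivative $\mathcal D'(b)$ is a positive multiple of $\mathbb E[(\alpha+Y+1)/h_\rho(Y)]$. At $\rho=1$ this expectation vanishes, by Gaussian integration by parts and the choice of $\alpha$. Lowering $\rho$ increases $1/h_\rho$ on $y>0$ and leaves it unchanged elsewhere, so $\mathcal D'(b)\ge0$. As $Q$ is log-concave, so is $\mathcal D$. Since $\mathcal D$ is also analytic and nonconstant, (2) follows.

Finally, $\rho\sigma_1\le\sigma\le\sigma_1$, where $\sigma_1:=b\min\{1,e^{b(g-g_0)}\}$. With $\phi$ the standard normal density, direct integration gives
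$$\mathbb E_\alpha\sigma_1^2=b^2\phi(b+1)\big(\Psi(b-1)+\Psi(b+1)\big),\qquad\alpha\mathbb E_\alpha\sigma_1=b^2\phi(b+1)\Psi(b+1).$$
Now $\Psi(b-1)-\Psi(b+1)\ge c/b^2$, whereas $1-\rho^2$ is exponentially small in $b$. This proves (4). ∎

### B.3 Proof of Theorem 3.2

Fix the constants of Lemma B.1, and let $d\to\infty$ along any sequence with $n\ge d^{6d}$. Put
$$\omega^2:=\log\frac{2d}{b^2},\qquad g(x):=\sqrt{\frac2d}\sum_{l=1}^d\cos\omega x_l,\qquad\beta(a):=\mathbb Eg(a+Z)=\frac bd\sum_{l=1}^d\cos\omega a_l .$$
Choose a multiple $\ell$ of $2\pi/\omega$ such that the cube $\mathcal C=[0,\ell)^d$ satisfies $\mu\,m(\mathcal C)=(1+o(1))n$. Then $\ell\ge d^6$. Draw the $\theta_i$ independently from the density on $\mathcal C$ proportional to
$$\prod_l\big(1+(2\alpha/b)\cos\omega a_l\big).$$
Let $F$ now denote $n$ times the $m$-density of $X_1$, with $A$ and $\kappa$ defined accordingly. Write $g_i=g(X_i)$ and $Q_i=Q(g_i)$. Convergence in probability refers to a uniformly random index $i$.

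Call a point *interior* if it is at distance at least $d$ from the complement of $\mathcal C$. Both $\theta_i$ and $X_i$ are interior with probability $1-O(d^{-4})$. Define $\nu$ as in Section A.1, but sum only over $j$ with $\theta_j$ interior. Then (A.1) holds, with $\langle\zeta_i\rangle=O(d^{-4})$.

**Step 1: the Gaussian limit.** We have
$$F(x)\le(1+o(1))\,\mu\prod_l\big(1+\alpha\sqrt{2/d}\cos\omega x_l\big)\le2\mu e^{\alpha g(x)}.$$
In particular, $AQ(g)$ is bounded. At distance at least $d/2$ from the complement of $\mathcal C$, restricting the prior to $\mathcal C$ changes each factor and its derivative by $O(e^{-cd^2})$. There the first inequality is an asymptotic equality, and $\nabla\log F=\alpha\nabla g+O(\omega/\sqrt d)$. Since $\mathbb E\|\nabla\log F(X_1)\|^4\le Cd^2$, it follows that
$$\big\langle\|\nabla\log F(X_i)-\alpha\nabla g(X_i)\|^2\big\rangle=o(1).\tag{B.1}$$

For $X=a+Z$, the following hold uniformly in $a$. The variable $g(X)-\beta(a)$ converges in law to $N(0,1)$, by Lindeberg's theorem. The average $d^{-1}\sum_l\cos^2\omega X_l$ tends to $1/2$ in probability. And since $\Delta g=-\omega^2g$, the variable $(a-X)\cdot\nabla g(X)$ has mean $\omega^2\beta(a)$; its variance is at most $2\omega^2$.

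Hence $g_i$ converges in law to $N(\alpha,1)$, and $\|\nabla g(X_i)\|^2/\omega^2$, which is at most $2$, tends to $1$ in probability. Expanding the logarithm also shows that $F(X)/(\mu L_\alpha(g(X)))\to1$ in probability, uniformly over $a$ within $4\sqrt d$ of the interior.

Apply Lemma 4.2 on each ball $\mathcal B(\theta_j,4\sqrt d)$, conditionally on $(\theta_j,X_j)$. The $j$th summand is itself negligible. Taking $\psi=AQ(g)f(g)$, with $f$ bounded and continuous, gives
$$\mathbb E\int\Big|\sum_iQ_if(g_i)\kappa(X_i,a)-\mathcal D_f(\beta(a))\Big|\,d\nu(a)=o(n).\tag{B.2}$$
Taking $\psi=AQ(g)\,|(a-x)\cdot\nabla g(x)/\omega^2-\beta(a)|$ gives
$$\Big\langle Q_i\Big|\frac{V_i\cdot\nabla g(X_i)}{\omega^2}-U_i\Big|\Big\rangle=o(1),\qquad U_i:=\int\beta(a)\kappa(X_i,a)\,d\nu.\tag{B.3}$$

**Step 2: the fitted values.** We show that $x_i:=q_i/Q_i\to1$ in probability.

Let $\tilde\nu$ be $\sum_jw(g_j)\delta_{X_j}$ plus mass $\mu_1m(\mathcal C)$ spread equally over $(2\pi/\omega)\mathbb Z^d\cap\mathcal C$. By Lemma B.1(1), $\mathbb E|\tilde\nu|=n+o(n)$. There are three contributions to $K_{\tilde\nu}(X_i)$.

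- The atom at $X_i$ contributes $w(g_i)$.
- The other data atoms contribute at least $\sum_{j\ne i}w(g_j)\kappa(X_j,X_i)=\mu_0+o_P(1)$. This follows from Lemma 4.2 at $a=X_i$, because $\beta(X_i)=bg_i/\sqrt{2d}\to0$.
- By Poisson summation, the lattice contributes $\mu_1\prod_l\big(1+b\sqrt{2/d}\cos\omega X_{il}+O(d^{-2})\big)=\mu_1L_b(g_i)+o_P(1)$ when $X_i$ is interior.

Thus $p_i:=\min\{1,Q_iK_{\tilde\nu}(X_i)\}\to1$ in probability, and Lemma 4.1(1) gives
$$\langle p_ix_i\rangle\le1+o(1).\tag{B.4}$$

For an inequality in the other direction, let $I_i:=1\{|g_i|\le d^{1/4}\}$ and define
$$r_i:=Q_i(\Phi_i+I_iN_i),\qquad\pi(a):=\sum_iI_iQ_i\kappa_i'(a),\qquad\Gamma(a):=1-\mathcal D(\beta(a))-\pi(a).$$
Every $a$ is of one of two kinds.

- (I) $\pi(a)\le e^{-\sqrt d/2}$. Then $\Gamma(a)=1-\mathcal D(\beta(a))-o(1)$.
- (II) $\pi(a)>e^{-\sqrt d/2}$. Then the one index $i$ contributing to $\pi(a)$ has $\|a-X_i\|\le d^{1/4}$. Since $\|\nabla\beta\|\le b\omega/\sqrt d$, we get $\beta(a)=o(1)$ and $\Gamma(a)\ge q_0-Q_i-o(1)$.

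In both cases $\Gamma\ge-o(1)$, because $|\beta|\le b$ and $Q\le q_0$. By (B.2),
$$\langle r_i\rangle=1-n^{-1}\mathbb E\int\Gamma\,d\nu+o(1).$$
Moreover, $r_ix_i\le1$ and $r_ix_i\to1$ in probability. Combining these facts with (B.4),
$$\big\langle(\sqrt{r_i}-\sqrt{p_ix_i})^2\big\rangle+\frac1n\mathbb E\int\Gamma\,d\nu\le2-2\langle\sqrt{p_ir_ix_i}\rangle+o(1)=o(1).$$
So $x_i\to1$ and $r_i\to1$ in probability. As $\langle r_i\rangle\le1+o(1)$, we also obtain
$$\langle|r_i-1|\rangle\to0,\qquad\mathbb E\int|\Gamma|\,d\nu=o(n).\tag{B.5}$$

**Step 3: the atoms.** Consider the law of $\beta(a)$ under the measure $\mathbb E\nu/n$. By (B.5) and Lemma B.1(2), each subsequential limit has the form $(1-t)\delta_0+t\delta_b$.

To find $t$, compute $\langle f(g_i)r_i\rangle$ for $f:=q_0-Q$. By (I) and (II), the terms involving $N_i$ contribute at most $n^{-1}\mathbb E\int|\Gamma|\,d\nu+o(1)=o(1)$. So (B.2) and (B.5) give
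$$\mathbb E_\alpha f=(1-t)\mathcal D_f(0)+t\,\mathcal D_f(b).$$
Since $Q\Phi=1$ wherever $f>0$, the value $t=\mu_1/\mu$ solves this equation. It is the only solution, because $\mathcal D_f(b)>\mathcal D_f(0)$ by Lemma B.1(3).

**Step 4: the risk.** The average excess risk is
$$\mathcal H:=\langle\|s_i\|^2-2s_i\cdot\nabla\log F(X_i)\rangle .$$
If $\langle\|s_i\|^2\rangle\ge(2\alpha+1)^2\omega^2$, then (B.1) and Cauchy–Schwarz give $\mathcal H\ge\omega^2/2$ for large $d$. So assume that $\langle\|s_i\|^2\rangle=O(\omega^2)$.

For bounded continuous $f$, Step 3, (B.2) and (B.3) give
$$\omega^{-2}\big\langle f(g_i)Q_iV_i\cdot\nabla g(X_i)\big\rangle\to\frac{\mu_1}\mu\,b\,\mathcal D_f(b)=\mathbb E_\alpha[f\sigma].$$
We may replace $Q_i$ by $q_i$ here. Indeed, $Q_iV_i\cdot\nabla g(X_i)/\omega^2$ is uniformly integrable, by (B.3), (B.5) and $|Q_iU_i|\le br_i$. The same expression with $q_i$ is bounded in $L^2$ by (A.1). And $q_i/Q_i\to1$ in probability. By (A.1) we may then replace $q_iV_i$ by $s_i$, at a cost of $O(1/\omega)$.

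Finally, use (B.1) and the inequality
$$\|s_i\|^2\ge2\sigma(g_i)\,s_i\cdot\nabla g(X_i)-\sigma(g_i)^2\|\nabla g(X_i)\|^2 .$$
With the bounded function $f=\sigma-\alpha$, we obtain
$$\liminf\frac{\mathcal H}{\omega^2}\ge2\mathbb E_\alpha[(\sigma-\alpha)\sigma]-\mathbb E_\alpha\sigma^2=\mathbb E_\alpha[\sigma^2-2\alpha\sigma]>0 .$$
Since $\omega^2\sim\log d$, the theorem follows. ∎

## Appendix C. Bounding Fisher Information for Comparable Mixtures

*Proof of Lemma 4.4.* Both parts use the identity
$$\Delta K_\varrho(x)=\int(\|x-a\|^2-d)\,k(x-a)\,d\varrho(a),$$
in which $\|x-a\|^2$ has the $\chi^2_d$ law under $k(x-a)\,dm(x)$.

(1) Put $h=\log(B/A)$ and $W=e^{-h}$. Both are bounded, and the derivatives of $A$ and $B$ are integrable. Integration by parts gives
$$\int A\|\nabla h\|^2=\int\nabla h\cdot(W\nabla B-\nabla A)=\int W\Delta K_\varrho+\int h\,\Delta F.$$
By Cauchy–Schwarz, the last term is at most $(2dn\int Fh^2)^{1/2}$.

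For the other term, let $T=(\|x-a\|^2-d)/\sqrt d$. We have $WT\le4(W\log_+W+e^{T/4})$, and $e^{T/4}$ has mean at most $e^{1/8}$. Hence
$$\int W\Delta K_\varrho\le C\sqrt d\,\Big(n+\int K_\varrho W\log_+W\Big).$$
Now $K_\varrho W\le\min(1,K_\varrho/b)+F$, and $\log_+W\le\min\{\log(1/b)+F,\ |h|\}$. Therefore
$$K_\varrho W\log_+W\le b^{-1}\log(1/b)\,K_\varrho+F+F|h|,$$
and integrating proves (1).

(2) The functions $h_0=\log_+(F/(\tau B))$ and $h_1=(F/B-\tau)_+$ are Lipschitz, and they vanish outside the bounded set $E=\{F>\tau B\}$. We have
$$\int_EF\|\nabla h_0\|^2=\int(\nabla h_0\cdot\nabla F-\nabla h_1\cdot\nabla B)=-\int h_0\Delta F+\int h_1\Delta K_\varrho .$$
By $\chi^2$ tail bounds, $|\Delta K_\varrho|\le\sqrt d\,(\log d)K_\varrho$ up to a remainder whose integral is at most $Cne^{-c\log^2d}$. The same holds for $F$. The claim follows because $h_0\le C\log d$, $h_1\le1/\delta$ and $h_1K_\varrho\le F1_E$. ∎

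## Appendix D. Auxiliary Results

### D.1 Proof of Lemma 4.1

Differentiating the likelihood from $\hat G$ towards $\delta_a$ gives $D(a)\le1$. Since $\int D\,d\hat\nu=n$, equality holds on the support. The rest of (1) follows from $q_i\le D(X_i)$, from $K_{\hat\nu}\le n$, and by integrating $D$.

For (2), note that
$$\sum_iq_ik(X_i-a)\,e^{y\cdot(X_i-a)}=e^{\|y\|^2/2}D(a+y)\le e^{\|y\|^2/2}.$$
Expand at $y=0$, or average over $y\sim N(0,I_d/2)$, and then integrate against $\hat\nu$.

For (3), the vector $(\hat\theta_1,\dots,\hat\theta_n)$ is a subgradient at $X$ of the finite, symmetric, convex function
$$x\mapsto\sup_G\sum_i\log\int e^{a\cdot x_i-\|a\|^2/2}dG(a).$$
This function is differentiable almost everywhere. ∎

### D.2 Proofs of Lemmas 4.2 and 4.3

Since $\kappa/A\le\sqrt{\eta k}$, we have $|\psi_a|\le C\sqrt\eta$. Since $F\le A$, we then have $\sum_i\mathbb E\psi_a(X_i)^2\le C\sqrt{\eta d}$. An $e^{-6d}$-net of the ball has at most $e^{Cd^2}$ points, so by Bernstein's inequality the expected maximum over the net is negligible.

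Throughout the ball, $\|\nabla_a\psi_a(x)\|\le Ce^{4d-\|x-a_0\|^2/8}/A(x)$. The expected sum of this bound over the sample is at most $Ce^{4d}2^d$. So passing to the net also has negligible cost. Both versions of Lemma 4.2 follow.

For Lemma 4.3 we use the contraction inequality of Maurer (2016). It states that, for $L$-Lipschitz functions $\varphi_i$ and any family of vectors $y_i(\nu)$,
$$\mathbb E\sup_\nu\sum_i\epsilon_i\varphi_i(y_i(\nu))\le\sqrt2\,L\,\mathbb E\sup_\nu\sum_{i,l}\epsilon_{il}\,y_{il}(\nu).$$
Let $\psi_a^0,\dots,\psi_a^d$ be the coordinates of $(1,a-x)\kappa(x,a)/A(x)$. By symmetrization and the definition of $\mathcal V$, for either sign,
$$\mathbb E\sup_{\nu\in\mathcal V}\pm\Big(\sum_i\varphi(X_i,Y_\nu(X_i))-\int\varphi(\cdot,Y_\nu)F\Big)\le2\sqrt2\,L\sum_{j=1}^n\sum_{l=0}^d\mathbb E\sup_{a\in\mathcal B(\theta_j,4\sqrt d)}\Big|\sum_i\epsilon_i\psi_a^l(X_i)\Big|.$$
The right side is $nL\cdot\mathrm{neg}$ by Lemma 4.2. Finally,
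$$\int F\|Y_\nu-\bar Y_\nu\|\le n(1+r_0)\,m(\mathcal B(0,r_0)),$$
which is $n\cdot\mathrm{neg}$ by (4.1). ∎

### D.3 Proof of Lemma 4.5

**Lemma D.1.** *Let $f_1,\dots,f_r$ be densities with sum $\bar f$, and let $\pi$ be a uniform random permutation. Given $\pi$, draw $W_i\sim f_{\pi(i)}$ independently. Put $P_{ij}:=\mathbb P(\pi(i)=j\mid W)$ and $Q_{ij}:=f_j(W_i)/\bar f(W_i)$. Then*
$$\mathcal K:=\mathbb E\sum_i\mathrm{KL}(P_{i\cdot}\|Q_{i\cdot})\le C\int\sum_jf_j\sqrt{f_j/\bar f}.$$

*Proof.* Write $\mathrm{Ent}$ for Shannon entropy and $p_W$ for the density of $W$. By Bayes' formula and Jensen's inequality,
$$-\mathrm{Ent}(\pi\mid W)-\mathbb E\sum_i\log Q_{i\pi(i)}=\mathbb E\log\frac{\prod_i\bar f(W_i)}{r!\,p_W(W)}\le\log\frac{r^r}{r!}\le r.\tag{D.1}$$

Now condition on $W$, and draw independent uniform times $\tau_i\in[0,1]$. Assign labels in the order of these times, choosing the label of $i$ among the unused ones with probability proportional to $P_{ij}$. This defines a subprobability on permutations, and entropy is at most cross-entropy. So
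$$\mathrm{Ent}(\pi\mid W)\le\mathbb E\sum_i\log\frac{\sum_{l:\tau_l\ge\tau_i}P_{i\pi(l)}}{P_{i\pi(i)}} .$$
Given $W$, $\pi$ and $\tau_i=1-t$, the numerator has mean $x+t(1-x)$, where $x=P_{i\pi(i)}$. Also
$$\int_0^1\log(x+t(1-x))\,dt=-1+\frac{x\log(1/x)}{1-x}\le-1+\sqrt x .$$
By Jensen's inequality,
$$\mathrm{Ent}(\pi\mid W)\le\mathbb E\sum_i\mathrm{Ent}(P_{i\cdot})-r+\mathbb E\sum_{i,j}P_{ij}^{3/2}.$$
Together with (D.1), this gives $\mathcal K\le\mathbb E\sum_{i,j}P_{ij}^{3/2}$.

For $x,y\in[0,1]$ we have $x^{3/2}\le\frac12(x\log(x/y)-x+y)+e^{9/2}y^{3/2}$, as one sees by separating the cases $x\ge e^3y$ and $x<e^3y$. Hence $\mathcal K\le\mathcal K/2+e^{9/2}\mathbb E\sum_{i,j}Q_{ij}^{3/2}$. As $\mathcal K\le r\log r$ is finite, the claim follows. ∎

*Proof of Lemma 4.5.* Put $k_j=k(\cdot-\theta_j)$ and $\xi_j(x)=\theta_j-x-s^*(x)$, so that $\sum_jk_j\xi_j=0$. Let
$$\Omega:=\{F\ge d^{-p}\},\qquad\Omega_j:=\{x\in\Omega:\ k_j(x)\le\eta F(x),\ \|\xi_j(x)\|\le4\sqrt d\}.$$
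Let $p_j:=\mathbb P(X_j\in\Omega_j)$, and replace $\Omega_j$ by the empty set if $p_j<\sqrt\eta$.

If $X_j\in\Omega$ and $k_j(X_j)>\eta F(X_j)$, then $\|Z_j\|<2r_0$. So by (4.1) and the tail bounds following Lemma 4.1, the average probability that $X_j\in\Omega\setminus\Omega_j$ is negligible. Since $\langle\|\xi_i(X_i)\|^2\rangle\le d$, Cauchy–Schwarz gives
$$\mathcal E:=\sum_j\int_{\Omega\setminus\Omega_j}k_j\|\xi_j\|=n\cdot\mathrm{neg}.$$
Let $J:=\{j:X_j\in\Omega_j\}$. The indices outside $J$ contribute at most $\mathcal E$ to $|\mathbb E\sum_jT_j\cdot\xi_j(X_j)|$.

Condition on $J$ and on the observations outside $J$. The remaining observations are independent, with densities $f_j=k_j1_{\Omega_j}/p_j\le\sqrt\eta\,F$. List them in random order as $W$, and note that the values of $T$ are determined by $W$. Lemma D.1 gives
$$\mathcal K\le C\eta^{1/4}\int\sqrt{\bar fF}\le C\eta^{1/4}n.$$
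By Pinsker's inequality, we may replace the conditional mean $\sum_jP_{ij}\xi_j(W_i)$ by $\sum_jQ_{ij}\xi_j(W_i)$, at a total cost of at most $4\sqrt d\sqrt{2n\mathcal K}=n\cdot\mathrm{neg}$. What remains is at most
$$\mathbb E\int\Big\|\sum_{j\in J}f_j\xi_j\Big\| .$$

For fixed $x$, this sum has independent terms, because the events $\{j\in J\}$ are independent. Its mean is $-\sum_jk_j\xi_j1_{\Omega\setminus\Omega_j}$, and its total variance is at most $16d\sqrt\eta\,F^2$. The last display is therefore at most $\mathcal E+4\sqrt d\,\eta^{1/4}n=n\cdot\mathrm{neg}$. ∎
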